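\documentclass[preprint,12pt,3p]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[title]{appendix}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{proposition*}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\DG}{D_{\mathrm{GENEO}}}
\newcommand{\Fall}{\mathcal{F}^{\mathrm{all}}}

\begin{document}

\begin{frontmatter}

\title{An elementary proof of the compactness and convexity of the space of group equivariant non-expansive operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Our purpose is to give a short, self-contained proof of a theorem of Bergomi, Frosini, Giorgi and Quercioli: the group equivariant non-expansive operators (GENEOs) between two compact function spaces form a compact space, which is convex when the target is convex. We attach to each operator a single real number, whose decimal digits record which small boxes its graph meets. One triangle inequality shows that operators with close numbers are uniformly close, so that compactness follows from one application of the Bolzano--Weierstrass theorem on the real line. Equivariance and non-expansivity are handled together by one inequality, which is preserved by limits and by convex combinations. The proof uses no diagonal process, no extension from a dense set, and neither the Arzel\`a--Ascoli theorem nor Tychonoff's theorem.
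\end{abstract}

\end{frontmatter}

\section{Introduction}
\label{sec:intro}

Many learning architectures are assembled from operators that respect the symmetries of the data, convolutional layers being the best-known case. Training such an architecture amounts to searching a space of operators. It is therefore useful to know whether finitely many operators can represent that space to a prescribed accuracy, and whether admissible operators can be averaged.

Bergomi, Frosini, Giorgi and Quercioli~\cite{BFGQ} answered both questions for group equivariant non-expansive operators (GENEOs). Their main theorem says that the space of GENEOs is compact if the spaces of inputs and outputs are compact, and convex if the space of outputs is convex. Nearly all the work lies in compactness. Given a sequence of GENEOs, they diagonalise over a countable dense set of inputs and extend the limit to the other inputs. They then check that the extension is well defined, that it is non-expansive, that the convergence is uniform, and that the limit is equivariant.

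We aim to replace this construction with one observation. Cover the set of all pairs (input, output) by finitely many small boxes. Then a non-expansive operator is determined, up to the size of the boxes, by the list of boxes that its graph meets. The lists for finer and finer covers can be written one after another as the digits of a real number, and a sequence of GENEOs converges uniformly as soon as these numbers converge.

The theorem generalises a result of Frosini and Jab{\l}o\'nski~\cite{FJ}, who considered operators from a function space to itself. It has since been applied to compactifications~\cite{Ahmad} and extended to partial equivariance~\cite{FFQT}. The recent exposition~\cite[Section~5.4]{FFQT26} still builds the limit operator on a dense set and extends it. The compactness statement can also be deduced from the Arzel\`a--Ascoli theorem, and our tools have classical precedents in that setting. Sorting real functions by the rectangles through which their graphs pass is the idea of the proof of Arzel\`a's theorem in Petrovski's textbook~\cite{Pe}, where it is combined with infinitely many successive selections; see also the entropy estimates in~\cite{KT}. Kreuzer~\cite{Kr} reduces the Arzel\`a--Ascoli theorem on an interval to an instance of the Bolzano--Weierstrass principle, in order to measure its logical strength. Reading a binary string as a real number is Cantor's device. Finally, the fact that GENEOs satisfy our inequality~\eqref{eq:one} appears in~\cite{BFGQ}, within the proof that they contract natural pseudo-distances. Our contribution is to use that inequality as a characterisation, and to combine these ideas into a complete proof with a single extraction of a subsequence.

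Section~\ref{sec:bkg} lists the facts we take for granted, and Section~\ref{sec:model} recalls the model. The results are stated in Section~\ref{sec:main}, and Section~\ref{sec:disc} compares our argument with the other available ones. All proofs are collected in Appendix~\ref{app:proofs}.

\section{Mathematical background}
\label{sec:bkg}

We use no result from~\cite{BFGQ}. The main theorem relies only on the following facts.
\begin{enumerate}
\item A compact metric space is complete and, for each $\varepsilon>0$, is a union of finitely many sets of diameter at most $\varepsilon$.
\item A (pseudo-)metric space is compact if and only if each of its sequences has a convergent subsequence.
\item A bounded sequence of real numbers has a convergent subsequence (Bolzano--Weierstrass).
\end{enumerate}

\section{Mathematical model}
\label{sec:model}

\subsection{Data and their transformations}

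Let $X$ be a non-empty set. Data are the elements of a non-empty set $\varPhi$ of bounded functions $X\to\R$, with the distance $\|\varphi-\varphi'\|_\infty$. Their symmetries form a group $G$ of bijections of $X$ such that $\varphi\circ g\in\varPhi$ whenever $\varphi\in\varPhi$ and $g\in G$. Following~\cite{BFGQ}, we call $(\varPhi,G)$ a \emph{perception pair}. In that paper $X$ and $G$ also carry pseudo-metrics and are assumed complete; we will not need these assumptions.

\subsection{Group Equivariant Non-Expansive Operators}

We fix two perception pairs $(\varPhi,G)$ and $(\varPsi,H)$, whose domains may differ, and a homomorphism $T:G\to H$.

\begin{definition}
A map $F:\varPhi\to\varPsi$ is a \emph{GENEO} associated with $T$ if, for all $\varphi,\varphi'\in\varPhi$ and $g\in G$,
\[
F(\varphi\circ g)=F(\varphi)\circ T(g)
\qquad\text{and}\qquad
\|F(\varphi)-F(\varphi')\|_\infty\le\|\varphi-\varphi'\|_\infty .
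\]
We write $\Fall$ for the set of these maps. When $\varPsi$ is bounded, it is a metric space under
\[
\DG(F,F'):=\sup_{\varphi\in\varPhi}\|F(\varphi)-F'(\varphi)\|_\infty .
\]
\end{definition}

The two requirements can be merged into one.

\begin{proposition}
\label{prop:one}
A map $F:\varPhi\to\varPsi$ belongs to $\Fall$ if and only if
\begin{equation}
\label{eq:one}
\|F(\varphi)-F(\varphi')\circ T(g)\|_\infty\le\|\varphi-\varphi'\circ g\|_\infty
\qquad\text{for all }\varphi,\varphi'\in\varPhi,\ g\in G.
\end{equation}
\end{proposition}
(Proved in Appendix~\ref{app:proofs}.)

\begin{remark}
\label{rem:seminorm}
The right-hand side of~\eqref{eq:one} does not involve $F$. The left-hand side is the value at $(F(\varphi),F(\varphi'))$ of the seminorm $(\psi,\psi')\mapsto\|\psi-\psi'\circ T(g)\|_\infty$ on pairs of bounded functions. This seminorm is continuous, since it is at most $\|\psi\|_\infty+\|\psi'\|_\infty$.
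\end{remark}

\section{On compactness and convexity}
\label{sec:main}

Theorems~\ref{thm:compact} and~\ref{thm:convex} below contain all the statements of Section~5 of the arXiv version of~\cite{BFGQ}.

\subsection{Compact function spaces give a compact space of GENEOs}

Suppose that $\varPhi$ and $\varPsi$ are compact, and cover each of them by finitely many sets of diameter at most $\varepsilon/2$. The products $A\times B$, with $A$ in the first cover and $B$ in the second, form a finite cover of $\varPhi\times\varPsi$. We call it an \emph{$\varepsilon$-grid}, and we call its members \emph{boxes}. The \emph{graph} of $F$ is the set $\{(\varphi,F(\varphi)):\varphi\in\varPhi\}$.

\begin{proposition}
\label{prop:grid}
If the graphs of $F,F'\in\Fall$ meet the same boxes of an $\varepsilon$-grid, then $\DG(F,F')\le\varepsilon$.
\end{proposition}
(Proved in Appendix~\ref{app:proofs}.)

\begin{theorem}
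\label{thm:compact}
If $\varPhi$ and $\varPsi$ are compact, then so is the metric space $(\Fall,\DG)$.
\end{theorem}
(Proved in Appendix~\ref{app:proofs}.)

\subsubsection{A remark on the compactness of $X$ and $G$}

For compact $\varPhi$, two further arguments in~\cite{BFGQ} are devoted to showing that $X$ and $G$ are compact whenever they are complete, with respect to
\[
D_X(x,x'):=\sup_{\varphi\in\varPhi}|\varphi(x)-\varphi(x')|,
\qquad
D_G(g,g'):=\sup_{\varphi\in\varPhi}\|\varphi\circ g-\varphi\circ g'\|_\infty .
\]
Both statements follow from Theorem~\ref{thm:compact} for trivial groups, where every non-expansive map is a GENEO. Indeed, let $L:=\sup_{\varphi\in\varPhi}\|\varphi\|_\infty$, and regard $[-L,L]$ as a set of functions on one point. Send $x\in X$ to the map $\varphi\mapsto\varphi(x)$ from $\varPhi$ to $[-L,L]$, and send $g\in G$ to the map $\varphi\mapsto\varphi\circ g$ from $\varPhi$ to $\varPhi$. These maps are non-expansive, and $D_X$ and $D_G$ become $\DG$. Thus every sequence in $X$ or in $G$ has a Cauchy subsequence, which converges if that space is complete.

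\subsection{A convex target gives a convex set of GENEOs}

No compactness assumption is needed here.

\begin{theorem}
\label{thm:convex}
Let $F_1,\dots,F_n\in\Fall$, and let $a_1,\dots,a_n\in\R$ satisfy $\sum_i|a_i|\le1$. If $\sum_ia_iF_i$ takes its values in $\varPsi$, then it belongs to $\Fall$. In particular, $\Fall$ is convex whenever $\varPsi$ is.
\end{theorem}
(Proved in Appendix~\ref{app:proofs}.)

\section{Discussion and conclusions}
\label{sec:disc}

Quoting the Arzel\`a--Ascoli theorem for maps between compact metric spaces reduces Theorem~\ref{thm:compact} to the closedness of $\Fall$. That deduction is shorter on the page than ours, but the quoted theorem contains the whole difficulty. Once its proof is included, there are three usual routes.

The first is the diagonal argument followed in~\cite{BFGQ}. In our proof the limit is obtained at all inputs at once and is uniform from the outset. Hence the dense set, the diagonalisation, the extension with its consistency check, and the iterated limits all disappear.

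The second route samples the operators at finitely many inputs, as is done for real functions in~\cite{HH}. It uses the total boundedness of a finite power of $\varPsi$ and a three-term estimate through a nearby sample. It ends with the theorem that complete, totally bounded spaces are compact, whose proof is an infinite nested selection~\cite[Theorem~45.1]{Mu}. Recording boxes instead of sampled values leaves a two-term estimate. It also makes the recorded information binary, which is why one real number can replace the nested selection.

The third route obtains a pointwise limit from Tychonoff's theorem or from a free ultrafilter. It is brief, but it needs this additional machinery, and the three-term estimate is still required to pass from pointwise to uniform convergence.

The argument given here makes one estimate on operators and extracts one subsequence, from a sequence of real numbers. The groups enter only through~\eqref{eq:one}, which replaces four separate verifications: equivariance and non-expansivity, for limits and for combinations. The finite approximation that motivates the theorem in machine learning is also explicit, although not sharp. If an $\varepsilon$-grid has $N$ boxes, choose one GENEO for each pattern of boxes that occurs. By Proposition~\ref{prop:grid}, these at most $2^N$ operators approximate every GENEO within $\varepsilon$.

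\begin{appendices}
\section{Proofs}
\label{app:proofs}

\begin{proposition*}[\ref{prop:one}]
A map $F:\varPhi\to\varPsi$ belongs to $\Fall$ if and only if it satisfies~\eqref{eq:one}.
\end{proposition*}

\begin{proof}
For a GENEO, the left-hand side of~\eqref{eq:one} equals $\|F(\varphi)-F(\varphi'\circ g)\|_\infty$, which is at most $\|\varphi-\varphi'\circ g\|_\infty$. Conversely, \eqref{eq:one} gives non-expansivity when $g$ is the identity, and equivariance when $\varphi=\varphi'\circ g$.
\end{proof}

\begin{proposition*}[\ref{prop:grid}]
If the graphs of $F,F'\in\Fall$ meet the same boxes of an $\varepsilon$-grid, then $\DG(F,F')\le\varepsilon$.
\end{proposition*}

\begin{proof}
Let $\varphi\in\varPhi$. The point $(\varphi,F(\varphi))$ lies in some box, and this box also contains a point $(\varphi',F'(\varphi'))$. By the triangle inequality and the non-expansivity of $F'$,
\[
\|F(\varphi)-F'(\varphi)\|_\infty
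\le\|F(\varphi)-F'(\varphi')\|_\infty+\|\varphi'-\varphi\|_\infty
\le\frac{\varepsilon}{2}+\frac{\varepsilon}{2}.\qedhere
\]
\end{proof}

\begin{theorem*}[\ref{thm:compact}]
If $\varPhi$ and $\varPsi$ are compact, then so is the metric space $(\Fall,\DG)$.
\end{theorem*}

\begin{proof}
Fix a $\frac1k$-grid for each integer $k\ge1$, and list their boxes, grid after grid, as $C_1,C_2,\dots$. For $F\in\Fall$ define the decimal number
\[
t(F):=0.d_1d_2d_3\ldots,\qquad
d_i:=\begin{cases}1&\text{if the graph of $F$ meets $C_i$,}\\0&\text{otherwise.}\end{cases}
\]
Two such numbers with different $i$th digits are at least $\frac89\,10^{-i}$ apart: their first difference, at a place $j\le i$, contributes $10^{-j}$, and all later places together contribute at most $\frac19\,10^{-j}$.

Let $(F_n)$ be a sequence in $\Fall$. By the Bolzano--Weierstrass theorem we may assume, after passing to a subsequence, that $t(F_n)$ converges. Then each digit of $t(F_n)$ is eventually constant. Since grids are finite, for each $k$ there is an index $n_k$ such that the graphs of all $F_n$ with $n\ge n_k$ meet the same boxes of the $\frac1k$-grid. Proposition~\ref{prop:grid} gives
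\begin{equation}
\label{eq:cauchy}
\|F_m(\varphi)-F_n(\varphi)\|_\infty\le\frac1k
\qquad\text{for all }\varphi\in\varPhi\text{ and }m,n\ge n_k .
\end{equation}
As $\varPsi$ is complete, $F(\varphi):=\lim_m F_m(\varphi)$ exists in $\varPsi$ for every $\varphi$. Inequality~\eqref{eq:one} passes to the limit by Remark~\ref{rem:seminorm}, so $F\in\Fall$. Letting $m\to\infty$ in~\eqref{eq:cauchy} yields $\DG(F,F_n)\le\frac1k$ for $n\ge n_k$. Hence $F_n\to F$ in $\Fall$.
\end{proof}

\begin{theorem*}[\ref{thm:convex}]
Let $F_1,\dots,F_n\in\Fall$, and let $a_1,\dots,a_n\in\R$ satisfy $\sum_i|a_i|\le1$. If $\sum_ia_iF_i$ takes its values in $\varPsi$, then it belongs to $\Fall$. In particular, $\Fall$ is convex whenever $\varPsi$ is.
\end{theorem*}

\begin{proof}
The left-hand side of~\eqref{eq:one} is a seminorm in $F$ (Remark~\ref{rem:seminorm}). For $F=\sum_ia_iF_i$ it is therefore at most $\sum_i|a_i|\,\|\varphi-\varphi'\circ g\|_\infty\le\|\varphi-\varphi'\circ g\|_\infty$, and Proposition~\ref{prop:one} applies. If $\varPsi$ is convex, every convex combination of GENEOs takes its values in $\varPsi$.
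\end{proof}

\end{appendices}

\end{document}
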